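\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathcal{P}_\Omega}

\title{A Short Convergence Proof for Inexact Primal-Dual Gradient Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence results of Zhang, Wang, Wang and Yang for their inexact primal-dual gradient projection methods: limit points are first-order optimal, the optimality residual tends to zero, and its ergodic average is $O(1/k)$. The proof sums a single quantity, the duality gap of the projection subproblem at the current iterate, and covers the methods with and without line search together. We also show that the explicit constant originally stated for the line search method needs a condition on the parameters. We prove that constant for exactly the parameters for which it is true, and give the best possible replacement for all others.
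\end{abstract}

\noindent\textbf{Keywords:} gradient projection, inexact projection, duality gap, Armijo line search, worst-case complexity.

\section{Introduction}

This paper concerns the minimization of a smooth, possibly nonconvex function over a closed convex set onto which projection is expensive. For such problems Zhang, Wang, Wang and Yang~\cite{ZWWY} proposed an Inexact Gradient Projection Method (IGPM). It stops each projection subproblem once the reduction achieved is, up to a summable tolerance, a fixed fraction of an upper bound supplied by a dual point. Their main result has three parts: every limit point is first-order optimal \cite[Theorem~3.5]{ZWWY}, the optimality residual tends to zero \cite[Theorem~3.7]{ZWWY}, and its ergodic average obeys an explicit $O(1/k)$ bound \cite[Theorems~3.8 and~3.9]{ZWWY}.

Criteria of this kind go back to Birgin, Mart\'inez and Raydan~\cite{BMR}, who compare the achieved reduction with the optimal one. Bonettini, Loris, Porta and Prato~\cite{BLPP} extend the criterion to composite problems and enforce it by a primal-dual method. They prove stationarity of limit points, without a Lipschitz assumption, through the continuity of the exact subproblem solution. Lee and Wright~\cite{LW} obtain the nonconvex rate under the purely multiplicative criterion. They use the strong convexity of the subproblem to bound the stepsize, derive a rate for the model reduction, and then convert it into a rate for the residual. Ferreira, Lemes and Prudente~\cite{FLP} prove stationarity with nonmonotone line searches, and complexity bounds under a stricter criterion. These works allow variable metrics, which we do not consider.

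All of these analyses, including that of~\cite{ZWWY}, measure progress against the exact solution of the subproblem. In~\cite{ZWWY} the computed dual point is discarded at the outset. The four theorems are then reached through four lemmas, the optimal dual solution, Moreau's decomposition, a proof by contradiction, and four separate telescoping sums.

We keep the computed dual point instead. The duality gap of a proximal subproblem is the sum of a square and a Fenchel--Young term, and it bounds half the squared distance to the exact solution. Both facts are known: see Barr\'e, Taylor and Bach~\cite[\S2]{BTB}, and the error criteria of Solodov and Svaiter~\cite{SS} surveyed there. They are normally applied at the approximate solution, to measure its error. Applied at the \emph{current iterate}, they show that the upper bound in the IGPM criterion is already a residual for the optimality conditions of the original problem. It then suffices to sum this residual, which we do by a rearrangement of the classical argument of Armijo~\cite{Armijo}.

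The contributions are as follows.
\begin{itemize}
\item We derive all three parts of the result, for both methods, from one completed square and one telescoping sum. The proof uses no duality theorem, no optimal value or optimal dual solution of the subproblem, no continuity of the projection, and no argument by contradiction. The exact projection enters only because the residual is defined by it.
\item Nothing is lost in the constants. The bound of \cite[Theorem~3.8]{ZWWY} is recovered as stated. The explicit bound of \cite[Theorem~3.9]{ZWWY} is false for some admissible parameters. We recover it for all parameters for which it is true, and prove the $O(1/k)$ rate without restriction.
\end{itemize}

\subsection{Organization}
We recall the methods in \S\ref{s.alg} and give the whole proof in \S\ref{s.conv}. The example in \S\ref{s.sharp} settles the sharpness of the constants and is not needed for the proof. We conclude in \S\ref{s.end}.

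\subsection{Notation}
Throughout, $\|\cdot\|$ is the Euclidean norm and $\Omega\subset\R^n$ is nonempty, closed and convex. Its support function is $\delta^*_\Omega(u)=\sup_{y\in\Omega}u^Ty$, and $\Proj(w)$ is the point of $\Omega$ nearest to $w$. We use the elementary inequality
\begin{equation}\label{e.proj}
(w-\Proj(w))^T(y-\Proj(w))\le 0\qquad\text{for all } y\in\Omega,
\end{equation}
which says that $t\mapsto\|\Proj(w)+t(y-\Proj(w))-w\|^2$ has a nonnegative derivative at $t=0$.

\section{Algorithm Description}\label{s.alg}

In this section, we restate the methods of~\cite{ZWWY} for the problem
\begin{equation}\label{e.nlo}\tag{NLO}
\min_{x\in\Omega}\ f(x),
\end{equation}
where $f:\R^n\to\R$ is differentiable on $\Omega$. A point $x^*\in\Omega$ is \emph{first-order optimal} if $\nabla f(x^*)^T(y-x^*)\ge0$ for all $y\in\Omega$. For a fixed $\beta>0$, the \emph{optimality residual} is
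\[
E(x;\beta):=\|x-\Proj(x-\beta\nabla f(x))\|^2 .
\]

At an iterate $x_k\in\Omega$, write $g_k=\nabla f(x_k)$ and $v_k=x_k-\beta g_k$. The primal and dual objectives for projecting $v_k$ onto $\Omega$ are
\[
p(z;x_k)=\tfrac12\|z-v_k\|^2,\qquad
q(u;x_k)=-\tfrac12\|u-v_k\|^2-\delta^*_\Omega(u)+\tfrac12\|v_k\|^2,
\]
for $z\in\Omega$ and $u\in\R^n$. A subproblem solver returns a pair $(z_k,u_k)\in\Omega\times\R^n$. With $d_k=z_k-x_k$, define the achieved reduction and the gap at the current iterate by
\begin{align}
\Delta_k&:=p(x_k;x_k)-p(z_k;x_k)=-\beta g_k^Td_k-\tfrac12\|d_k\|^2,\label{e.delta}\\
G_k&:=p(x_k;x_k)-q(u_k;x_k).\notag
\end{align}
Given $\gamma\in(0,1)$ and tolerances $\omega_k\ge0$, the pair must satisfy
\begin{equation}\label{e.crit}
\boxed{\ \Delta_k\ge0\qquad\text{and}\qquad \gamma G_k\le\Delta_k+(1-\gamma)\omega_k.\ }
\end{equation}
These are conditions (7) and (11) of~\cite{ZWWY}. The second is the ratio test $(\Delta_k+\omega_k)/(G_k+\omega_k)\ge\gamma$ with its denominator cleared; we check below that $G_k\ge0$. Nothing else is assumed about the solver.

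Both methods start from $x_0\in\Omega$ and, at iteration $k$, obtain a pair satisfying~\eqref{e.crit} and set $x_{k+1}=x_k+\alpha_kd_k$. They differ in the choice of $\alpha_k$.

\medskip
\noindent\textbf{Algorithm 1 (without line search).} Require $\beta\le1/L$, where $L$ is a Lipschitz constant of $\nabla f$, and take $\alpha_k=1$.

\medskip
\noindent\textbf{Algorithm 2 (with line search).} Fix any $\beta>0$, $\alpha\in(0,1]$ and $\eta,\theta\in(0,1)$. Take for $\alpha_k$ the largest $t\in\{\alpha,\theta\alpha,\theta^2\alpha,\dots\}$ such that
\begin{equation}\label{e.armijo}
f(x_k+td_k)\le f(x_k)+\eta t\,g_k^Td_k .
\end{equation}

Since $0<\alpha_k\le1$, the iterates stay in $\Omega$. We omit the outer stopping test, which only truncates the sequence.

\section{Convergence Analysis}\label{s.conv}

In this section, we prove global convergence and the complexity bounds under the hypotheses of~\cite{ZWWY}, which are in force throughout.

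\begin{assumption}\label{a}
\leavevmode
\begin{enumerate}
\item[(i)] There is $\underline f\in\R$ with $f(x)\ge\underline f$ for all $x\in\Omega$.
\item[(ii)] There is $L>0$ with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.
\item[(iii)] $\hat\omega:=\sum_{k=0}^\infty\omega_k<\infty$.
\end{enumerate}
\end{assumption}

Integrating (ii) along a segment gives the usual descent inequality
\begin{equation}\label{e.descent}
f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y\in\Omega.
\end{equation}
To treat the two methods together, we assign $\eta=0$ and $\alpha=1$ to Algorithm~1, and put
\[
\tau:=\frac{1-\eta}{\beta L},\qquad
c:=\begin{cases}\alpha,&\text{if }\alpha\le\tau,\\ \eta\theta\tau,&\text{if }\alpha>\tau.\end{cases}
\]
Algorithm~1 always falls in the first case, with $c=1$. Thus $c>0$ for both methods.

\subsection{Global convergence}

We begin by completing the square in the gap. For every $y\in\Omega$,
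\begin{equation}\label{e.gap}
\begin{aligned}
G_k&=\tfrac12\|\beta g_k\|^2+\tfrac12\|u_k\|^2-u_k^T(x_k-\beta g_k)+\delta_\Omega^*(u_k)\\
&\ge\tfrac12\|\beta g_k+u_k\|^2+u_k^T(y-x_k).
\end{aligned}
\end{equation}
The choice $y=x_k$ gives $G_k\ge\frac12\|\beta g_k+u_k\|^2\ge0$. Our only lemma shows that the gaps are summable.

\begin{lemma}\label{l.sum}
Let $\{x_k\}$ be generated by Algorithm 1 or 2. The stepsizes $\alpha_k$ are well defined, and for every $k\ge1$,
\[
\gamma\sum_{j=0}^{k-1}G_j\le\frac{\beta}{c}\,\bigl(f(x_0)-\underline f\bigr)+(1-\gamma)\hat\omega .
\]
\end{lemma}

\begin{proof}
By~\eqref{e.delta}, the test~\eqref{e.armijo} at iteration $j$ can be written as
\begin{equation}\label{e.want}
\beta\bigl(f(x_j)-f(x_j+td_j)\bigr)\ge t\bigl(\eta\Delta_j+\tfrac\eta2\|d_j\|^2\bigr).
\end{equation}
For $0<t\le\min\{1,\tau\}$, \eqref{e.descent} and~\eqref{e.delta} give
\begin{equation}\label{e.have}
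\beta\bigl(f(x_j)-f(x_j+td_j)\bigr)\ge t\bigl(\Delta_j+\tfrac{1-t\beta L}{2}\|d_j\|^2\bigr)
\ge t\bigl(\Delta_j+\tfrac\eta2\|d_j\|^2\bigr),
\end{equation}
so every such $t$ passes the test, because $\Delta_j\ge0$.

If $\alpha\le\tau$, then $\alpha_j=\alpha$, and we use~\eqref{e.have} at $t=\alpha_j$. If $\alpha>\tau$, then some trial value lies in $(\theta\tau,\tau]$, so $\alpha_j>\theta\tau$, and we use~\eqref{e.want} at $t=\alpha_j$. In either case $\beta(f(x_j)-f(x_{j+1}))\ge c\Delta_j$, and~\eqref{e.crit} yields
\[
\gamma G_j\le\frac\beta c\bigl(f(x_j)-f(x_{j+1})\bigr)+(1-\gamma)\omega_j .
\]
Now sum over $j<k$ and use Assumption~\ref{a}(i) and (iii).
\end{proof}

The two convergence theorems come from two further choices of $y$ in~\eqref{e.gap}. For the first, we hold $y$ fixed.

\begin{theorem}\label{t.limit}
Let $\{x_k\}$ be generated by Algorithm 1 or 2. Then every limit point $x^*$ of $\{x_k\}$ is first-order optimal for~\eqref{e.nlo}.
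\end{theorem}

\begin{proof}
By Lemma~\ref{l.sum}, $G_k\to0$, and hence $\beta g_k+u_k\to0$. Along a subsequence with $x_k\to x^*\in\Omega$, we therefore have $u_k\to-\beta\nabla f(x^*)$. For each $y\in\Omega$, the limit of~\eqref{e.gap} along this subsequence is $0\ge-\beta\nabla f(x^*)^T(y-x^*)$.
\end{proof}

For the second, we take $y=\Proj(v_k)$.

\begin{theorem}\label{t.res}
Let $\{x_k\}$ be generated by Algorithm 1 or 2. Then $E(x_k;\beta)\le2G_k$ for every $k$, and $E(x_k;\beta)\to0$.
\end{theorem}

\begin{proof}
Let $r=\Proj(v_k)-x_k$, so that $E(x_k;\beta)=\|r\|^2$. Inequality~\eqref{e.proj} with $w=v_k$ and $y=x_k$ reads $-\beta g_k^Tr\ge\|r\|^2$. Hence~\eqref{e.gap} with $y=x_k+r$ gives
\[
G_k\ge\tfrac12\|\beta g_k+u_k\|^2+u_k^Tr
=\tfrac12\|\beta g_k+u_k+r\|^2-\beta g_k^Tr-\tfrac12\|r\|^2\ge\tfrac12\|r\|^2 .
\]
The limit follows from Lemma~\ref{l.sum}.
\end{proof}

\subsection{Worst-case complexity analysis}

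The ergodic rate needs no further estimate.

\begin{theorem}\label{t.rate}
Let $\{x_k\}$ be generated by Algorithm 1 or 2. Then for every $k\ge1$,
\begin{equation}\label{e.rate}
\frac1k\sum_{j=0}^{k-1}E(x_j;\beta)\le\frac{2}{\gamma k}\Bigl(\frac\beta c\bigl(f(x_0)-\underline f\bigr)+(1-\gamma)\hat\omega\Bigr).
\end{equation}
In particular, Algorithm 1 satisfies
\begin{equation}\label{e.rate1}
\frac1k\sum_{j=0}^{k-1}E(x_j;\beta)\le\frac{2}{\gamma k}\Bigl(\beta\bigl(f(x_0)-\underline f\bigr)+(1-\gamma)\hat\omega\Bigr),
\end{equation}
and Algorithm 2 with $\alpha\beta L\ge\eta(1-\eta)\theta$ satisfies
\begin{equation}\label{e.rate2}
\frac1k\sum_{j=0}^{k-1}E(x_j;\beta)\le\frac{2}{\gamma k}\Bigl(\frac{\beta^2L}{\eta(1-\eta)\theta}\bigl(f(x_0)-\underline f\bigr)+(1-\gamma)\hat\omega\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Inserting $E(x_j;\beta)\le2G_j$ into Lemma~\ref{l.sum} gives~\eqref{e.rate}. For~\eqref{e.rate1}, recall that $c=1$. The condition for~\eqref{e.rate2} says that $\alpha\ge\eta\theta\tau$, so $c\ge\eta\theta\tau=\eta(1-\eta)\theta/(\beta L)$.
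\end{proof}

Inequalities~\eqref{e.rate1} and~\eqref{e.rate2} are the bounds of \cite[Theorems~3.8 and~3.9]{ZWWY}. The second is stated there with no condition on $\alpha\beta L$. Its proof relies on the claim $\alpha_k\ge\theta\tau$ \cite[Lemma~3.3]{ZWWY}, which cannot hold when $\alpha<\theta\tau$, since $\alpha_k\le\alpha$. The customary repair is to take a minimum with the initial trial step, as in \cite[Corollary~1]{LW}, and it gives~\eqref{e.rate2} for $\alpha\ge\theta\tau$. Theorem~\ref{t.rate} covers the larger range $\alpha\ge\eta\theta\tau$, and we show next that this range cannot be extended.

\section{Sharpness of the Complexity Bounds}\label{s.sharp}

In this section, we apply the methods to a quadratic in one variable. A single instance already shows that~\eqref{e.rate2} needs a condition. Run Algorithm~2 with exact projections on $f(x)=x^2/2$ and $\Omega=\R$, with
\[
x_0=L=\alpha=1,\qquad \eta=\theta=\gamma=\tfrac12,\qquad \beta=\tfrac1{100},\qquad \omega_k=\underline f=0 .
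\]
Then $x_k=(1-\beta)^k$ and $\sum_kE(x_k;\beta)=\beta/(2-\beta)=1/199$, whereas~\eqref{e.rate2} would bound this sum by $16\beta^2=1/625$. Inexact steps on the same problem locate the exact threshold.

\begin{theorem}\label{t.sharp}
Fix $L>0$ and admissible values of $\alpha,\beta,\gamma,\eta,\theta$. If $\alpha\le\tau$, then the constant $c=\alpha$ in~\eqref{e.rate} cannot be replaced by a larger number. Moreover, \eqref{e.rate2} holds for all runs of Algorithm~2 satisfying Assumption~\ref{a} if and only if $\alpha\beta L\ge\eta(1-\eta)\theta$.
\end{theorem}

\begin{proof}
Suppose $\alpha\le\tau$, and put $h=\alpha\beta L\in(0,1]$. Take $\Omega=\R$, $f(x)=Lx^2/2$, $\underline f=0$ and $x_0=1$. For $0<s<\gamma/2$, let the solver return $z_k=x_k-s\beta g_k$ and $u_k=0$. Then
\[
E(x_k;\beta)=2G_k=\beta^2L^2x_k^2,\qquad \Delta_k=s(2-s)G_k .
\]
Choose $\omega_k=(\gamma-s(2-s))G_k/(1-\gamma)\ge0$, so that~\eqref{e.crit} holds, with equality in its second condition.

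As in Lemma~\ref{l.sum}, $\alpha_k=\alpha$. Hence $x_k=(1-sh)^k$, and $\omega_k$ decreases geometrically, so Assumption~\ref{a} holds. Summing the geometric series gives
\[
\sum_{k=0}^\infty\Delta_k=\frac{s(2-s)\beta^2L^2}{2sh(2-sh)}=\frac{2-s}{2-sh}\cdot\frac\beta\alpha f(x_0),
\]
and therefore
\[
\sum_{k=0}^\infty E(x_k;\beta)=\frac2\gamma\Bigl(\frac{2-s}{2-sh}\cdot\frac\beta\alpha\bigl(f(x_0)-\underline f\bigr)+(1-\gamma)\hat\omega\Bigr).
\]
The factor $(2-s)/(2-sh)$ tends to $1$ as $s\to0$. So if $c$ is replaced by any $c'>\alpha$, then~\eqref{e.rate} fails for some small $s$ and all large $k$.

Finally, \eqref{e.rate2} is~\eqref{e.rate} with $c$ replaced by $c'=\eta\theta\tau$. If $\alpha\beta L<\eta(1-\eta)\theta$, then $\alpha<c'<\tau$, and the example violates~\eqref{e.rate2}. The converse is part of Theorem~\ref{t.rate}.
\end{proof}

\section{Conclusions}\label{s.end}

We have derived the convergence theory of IGPM from the summability of the gaps $G_k$ and from inequality~\eqref{e.gap}. The argument recovers the bounds of~\cite{ZWWY} for all parameters for which they are valid, and gives the best possible constant for the remaining ones. It also shows that the same bounds hold with $2G_k$ in place of $E(x_k;\beta)$. Unlike $E(x_k;\beta)$, this quantity is computed by the methods at every iteration, so it certifies approximate optimality without an exact projection.

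\end{document}
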